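# Causal Temporal Regime Structure Learning from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many multivariate time series move between hidden regimes, each with its own graph of instantaneous and time-lagged causal effects. Rahmani and Frossard showed that, for stationary regimes with standard Gaussian noise, the true regimes and graphs asymptotically outscore any fixed alternative. Neither this theorem nor its successors say how much data is needed or how to find the optimum. In this work we introduce a new score and prove a finite-sample guarantee against all alternatives simultaneously. It requires no stationarity and only four moments of the noise. Every maximizer has the right number of regimes and exactly the right graphs, and mislabels at most a prescribed fraction of the time points. For sparse linear or bounded Lipschitz models with $d$ variables and boundedly many regimes, $O(\log d)$ observations suffice, even when regimes last only a constant number of steps at a time. An exact maximizer is then computable in polynomial time. For linear models, lower bounds show that our sample size and regime duration scale optimally with the edge strength, up to a logarithm in the sample size.

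## 1 INTRODUCTION

Causal relationships in climate records, brain signals and computer systems often change over time. A useful model is a multivariate time series (MTS) that switches between a few regimes, each governed by its own directed acyclic graph (DAG). The number of regimes, the switching times and the graphs must then be learned together from one trajectory.

Rahmani and Frossard (2025a) formulated this problem and proposed the method CASTOR. Their Theorem 1 assumes stationary regimes and standard Gaussian noise. It states that the penalized likelihood of the truth asymptotically exceeds that of any estimate with a wrong graph or a wrong regime.

Three questions remain. First, the proof applies the law of large numbers to a fixed competitor, whereas a maximizer depends on the data. This distinction matters (Section 3.1). Second, there is no sample size, so nothing is guaranteed for many variables or short regimes. Third, the optimization may stop at a local optimum.

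We answer all three questions with a score that compares regressions on short blocks of time. Our contributions are as follows.

- We prove a finite-sample identifiability theorem that is uniform over all graphs and partitions (Theorem 1). It allows non-stationary regimes, heavy tails, and unknown variances that are non-decreasing along a causal order. It covers the Gaussian setting of CASTOR (Corollary 1).
- We give an algorithm that returns a global maximizer of the score (Theorem 2).
- For linear models with in-degree $s$ and edge weights at least $\beta$, about $s\beta^{-4}\log d$ observations and a mean regime duration of order $\beta^{-4}$ suffice (Theorem 3). For bounded Lipschitz mechanisms, $O(\log d)$ observations and a constant mean duration suffice (Theorem 4). The running time is polynomial for fixed $s$ and a fixed number of regimes.
- We prove lower bounds for both the sample size and the regime duration (Theorem 5).

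**Related works.** Rahmani and Frossard (2025b) treat non-Gaussian and heteroscedastic noise. Balsells-Rodas et al. (2026) and Hulsman et al. (2026) identify Markov switching models from the law of the process. Mameche et al. (2025) prove asymptotic consistency of a score when all regimes share one graph. These are population or limit statements. Finite-sample bounds are known for a single DAG and independent data, most sharply in Daskalakis et al. (2025). To our knowledge, ours is the first finite-sample guarantee for jointly recovering hidden regimes and their instantaneous and lagged DAGs. Appendix A gives more detail and credits the techniques we use.

## 2 FRAMEWORK

This section fixes the notation, the model and our measure of labelling error.

**Notation.** Let $[m]=\{1,\dots,m\}$. We observe $\boldsymbol x_t\in\mathbb R^d$ for $-L\le t\le T$, where $L$ is the maximum lag. Put $\boldsymbol z_t=(\boldsymbol x_t,\dots,\boldsymbol x_{t-L})\in\mathbb R^p$, with $p=d(L+1)$. Coordinate $(j,l)$ of $\boldsymbol z_t$ is $x^j_{t-l}$. It is *instantaneous* if $l=0$, and we then identify it with node $j$. A star marks the true graphs and regimes.

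**Definition 1 (Temporal causal graph).** A temporal causal graph $\mathcal G$ assigns to each node $i\in[d]$ a set of coordinates, its parents, so that the instantaneous edges form a DAG. Its number of edges is $|\mathcal G|$.

**Structural equations with multiple regimes.** The times $[T]$ are partitioned into regimes $\mathcal E^*_1,\dots,\mathcal E^*_K$. Regime $u$ has a graph $\mathcal G^{*,u}$ with parent sets $\mathrm{Pa}^u_i$, and
$$x^i_t=g^u_i(\boldsymbol z_t)+\epsilon^i_t\qquad(t\in\mathcal E^*_u,\ i\in[d]).\tag{1}$$
The function $g^u_i$ is measurable and depends only on the coordinates in $\mathrm{Pa}^u_i$. The noise variables are independent of each other and of $\boldsymbol z_0$.

Regimes may recur and may have conflicting causal orders. The partition is deterministic; a random partition independent of the noise and of $\boldsymbol z_0$ is handled by conditioning. A *segment* is a maximal interval inside one regime. A *switch* is a pair of consecutive times in different regimes.

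**Windows and blocks.** We cut $[T]$ into consecutive *windows* of length $n$, and each window into consecutive *blocks* of length $w$. Throughout, $w$ divides $n$ and $n$ divides $T$. The choice $n=T$ is allowed. A block contained in $\mathcal E^*_u$ is a *$u$-block*. The *density* of $E\subseteq[T]$ is
$$\|E\|=\max_{\text{windows }W}\frac{|E\cap W|}{n}.$$
Density is monotone and subadditive. The density of a family of blocks is that of their union.

**Definition 2 (Correct candidate).** Fix a known bound $\bar K\ge K$ and a tolerance $\alpha\in(0,1/4]$. A *candidate* $(\hat{\mathcal G},\hat{\mathcal E})$ is a partition of $[T]$ into $\hat K\le\bar K$ possibly empty classes, with one graph per class. It is *$\alpha$-correct* if $\hat K=K$ and, after a permutation of its labels,
$$\hat{\mathcal G}^u=\mathcal G^{*,u}\ \text{ for all }u,\qquad\Big\|\bigcup_u(\hat{\mathcal E}_u\setminus\mathcal E^*_u)\Big\|\le\alpha .$$

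## 3 A TOURNAMENT SCORE FOR REGIME STRUCTURE LEARNING

Section 3.1 explains why we change the score. Section 3.2 defines the new one, and Section 3.3 maximizes it.

### 3.1 Challenges of the learning problem

CASTOR's score is the average Gaussian log-likelihood minus $\lambda$ times the number of edges. For small $\lambda$, its guarantee does not extend to data-dependent partitions, whatever fixed minimum segment length $\zeta$ is imposed.

**Example.** Let $d=L=1$ and let the $x_t$ be independent $\mathcal N(0,1)$ variables. The truth is one regime with no edge. Cut time into intervals $I$ of length $\zeta$, and put $U_I=\sum_{t\in I}x_tx_{t-1}$ and $c=\mathbb E|U_I|/\zeta>0$. Assign $I$ to a regime with lag coefficient $c$ or $-c$, according to the sign of $U_I$. The log-likelihood on $I$ increases by
$$c|U_I|-\frac{c^2}{2}\sum_{t\in I}x_{t-1}^2 .$$
The gain per observation tends almost surely to $c^2/2$, and the added penalty is $2\lambda$. For every $\lambda<c^2/4$, this false model eventually beats the truth.

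This is the familiar bias of classification likelihoods (Bryant and Williamson, 1978). Our score avoids it by giving no reward for small gains in fit. It also checks each node separately, so that one wrong edge is not hidden in a sum over $d$ nodes. Finally, it counts blocks, so that a few very large observations have little influence.

### 3.2 The score

A *regression* $h$ consists of a target node $i(h)$, a parent set $\mathrm{Pa}(h)$ not containing $(i(h),0)$, and a measurable function $h(\boldsymbol z)$ of those parents. We fix a *dictionary* $\mathcal H$ of $M$ regressions and a *margin* $\gamma\in(0,1]$. Explicit choices are made in the proofs of Theorems 3 and 4. Set
$$\theta=\frac{\alpha}{4\bar K^2},\qquad\rho=\frac{\theta}{5\bar K^2}.$$

On a block $I$, let $\mathrm{err}_I(h)=\frac1w\sum_{t\in I}(x^{i(h)}_t-h(\boldsymbol z_t))^2$. The times at which $h$ is defeated by $h'$ form the set
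$$\mathcal D(h,h')=\bigcup\{I:\ \mathrm{err}_I(h)>\mathrm{err}_I(h')+\gamma/4\}.$$
The two regressions may have different targets. This is what orients instantaneous edges.

For $P\subseteq[d]$, let $\mathcal H(P)$ contain the regressions whose target is outside $P$ and whose instantaneous parents are all in $P$. A *fit* is a sequence $f=(h_1,\dots,h_d)$ with $h_r\in\mathcal H(P_{r-1})$, where $P_r=\{i(h_1),\dots,i(h_r)\}$ and $P_0=\emptyset$. Its parent sets form a temporal causal graph. A *duel* of $f$ is a pair $(h_r,h')$ with $h'\in\mathcal H(P_{r-1})$. The loss of $f$ on $E\subseteq[T]$ is
$$\mathcal L(f,E)=\max_{\text{duels }(h,h')\text{ of }f}\|E\cap\mathcal D(h,h')\|.$$
Let $\mathcal L(\mathcal G,E)$ be the smallest loss of a fit with graph $\mathcal G$, or $\infty$ if there is none. The score of a candidate is
$$\mathcal S(\hat{\mathcal G},\hat{\mathcal E})=-\sum_{k=1}^{\hat K}\big(\mathcal L(\hat{\mathcal G}^k,\hat{\mathcal E}_k)-\theta\big)_+-\lambda\sum_{k=1}^{\hat K}\big(1+|\hat{\mathcal G}^k|\big).\tag{2}$$

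### 3.3 Exact maximization

There are exponentially many partitions. However, one well-chosen duel separates any two regimes, so it is enough to search over partitions defined by a few duels.

**Graph learning.** The routine $\mathrm{Greedy}(E)$ builds a fit. Say that $h$ *survives* a set $\mathcal C$ of regressions if $\|E\cap\mathcal D(h,h')\|\le\theta$ for all $h'\in\mathcal C$. Let $\mathcal H_i(P)$ be the members of $\mathcal H(P)$ with target $i$. Start from $P=\emptyset$ and repeat these steps until $P=[d]$.

1. For each $i\notin P$, find the members of $\mathcal H_i(P)$ that survive $\mathcal H_i(P)$. Shortlist those among them with the fewest parents.
2. Append to the fit any shortlisted regression that survives $\mathcal H(P)$, and add its target to $P$. If there is none, fail.

**Algorithm 1.** For $k=1,\dots,\bar K$:

1. Enumerate all choices of one ordered pair $(h,h')\in\mathcal H^2$ for each $1\le u<v\le k$. Write $\mathcal D_{uv}$ for the corresponding set $\mathcal D(h,h')$.
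2. For each choice, give time $t$ the label $u$ if $t\notin\mathcal D_{uv}$ for all $v>u$ and $t\in\mathcal D_{vu}$ for all $v<u$. At most one $u$ qualifies. If none does, use label 1.
3. Run Greedy on the $k$ classes of each resulting partition.
4. If all $k$ calls succeed for some partition, stop. Return such a partition and its graphs, choosing one with the fewest edges in total.

## 4 IDENTIFIABILITY RESULTS

We state the assumptions and the general theorems first, and then specialize them. All proofs are in Appendix C.

**Assumption 1 (Noise).** The noise is centered and $\mathbb E(\epsilon^i_t)^4\le\kappa$, where $\kappa\ge3$. Each regime $u$ has a total order $\prec_u$ on the nodes, with instantaneous parents before their children, such that $\operatorname{Var}\epsilon^i_t\le\operatorname{Var}\epsilon^j_t$ whenever $t\in\mathcal E^*_u$ and $i\prec_u j$.

Equal variances are a special case. The noise laws and variances are unknown and may change with both $i$ and $t$.

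**Assumption 2 (Regimes).** Every regime satisfies $\|\mathcal E^*_u\|\ge\alpha$. Every window contains at most $\rho n/w$ switches.

Thus each regime occupies a fraction $\alpha$ of *some* window. Individual segments may have length one.

The last condition concerns signal strength. For a $u$-block $I$, put
$$Q^u_I(h)=\frac1w\sum_{t\in I}\big(g^u_{i(h)}(\boldsymbol z_t)-h(\boldsymbol z_t)\big)^2 .$$
Call $h$ *$u$-near* if the $u$-blocks with $Q^u_I(h)>\gamma/12$ have density at most $\rho$. Call it *$u$-far* if those with $Q^u_I(h)<\gamma$ have density at most $\rho$.

**Definition 3 (Signal event).** The event $\mathcal A$ is the conjunction of the following.

- **(S1)** For all $u,i$, some $u$-near regression $\tilde h^u_i\in\mathcal H$ has target $i$ and parent set $\mathrm{Pa}^u_i$.
- **(S2)** For all $u$, every $h\in\mathcal H$ with $\mathrm{Pa}^u_{i(h)}\not\subseteq\mathrm{Pa}(h)$ is $u$-far.
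- **(S3)** For all $u\ne v$, there is a node $i$ such that every $h\in\mathcal H$ with target $i$ is $u$-far or $v$-far.

These are quantitative forms of correct specification, causal minimality and distinctness of the regimes. Corollary 1 and Theorems 3 and 4 derive them from conditions on the model.

**Theorem 1 (Uniform finite-sample identifiability).** *Let Assumptions 1 and 2 hold, let $\delta\in(0,1/4]$, and let $0<\lambda\le\theta/(\bar K(1+dp))$. Suppose*
$$w\ge\frac{10^4\kappa}{\rho\gamma^2},\qquad n\ge\frac{2w}{\rho}\log\frac{\bar KMT}{n\delta}.\tag{3}$$
*Then, with probability at least $\mathbb P(\mathcal A)-\delta$, the truth maximizes $\mathcal S$, and*
$$\mathcal S(\mathcal G^*,\mathcal E^*)>\mathcal S(\hat{\mathcal G},\hat{\mathcal E})$$
*holds simultaneously for all candidates that are not $\alpha$-correct.*

**Theorem 2 (Computation).** *On the same event, Algorithm 1 returns a global maximizer of $\mathcal S$. It uses $O(K^3M^{K(K-1)+2}(T+d))$ arithmetic operations and evaluations of regressions.*

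We keep these ranges of $\delta$ and $\lambda$ from now on. Two choices of window are of particular interest.

**Frequent switching.** For $n=T$, the number of switches may be proportional to $T$. The required mean segment length, about $w/\rho$, does not depend on $M$ or $T$.

**Rare regimes.** Suppose every segment has length at least $2n$. Then (3) implies Assumption 2, however rare a regime is overall. Give each window its most frequent estimated label. A window meets at most two regimes, so one of their labels has frequency at least $3/8$, while all other labels total at most $1/4$. Every segment also contains a whole window. The window labels therefore give the exact sequence of regimes, and locate each switch to within $n$ steps.

The next statement is the uniform counterpart of CASTOR's theorem. It needs no differentiability.

**Corollary 1 (Stationary Gaussian regimes).** *Fix a model (1) with $\mathcal N(0,1)$ noise, distinct graphs and a given initial law. Suppose each regime admits a stationary solution, under which $\boldsymbol z_t$ has law $\mu_u$. Assume causal minimality: no $g^u_i$ agrees almost everywhere with a function that ignores one of its parents. Let the series consist of a fixed sequence of segments, each of length at least $\alpha T$, and take $n=T$.*

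*There is $\gamma>0$ with the following property. Let $\mathcal H$ be any fixed dictionary that contains, for all $u,i$, a regression with target $i$, parent set $\mathrm{Pa}^u_i$ and squared $L^2(\mu_u)$ distance to $g^u_i$ below $\gamma/12$. Then, for every sufficiently large fixed $w$, the conclusions of Theorems 1 and 2 hold with probability tending to one as $T\to\infty$.*

In Sections 4.1 and 4.2 we assume that the graphs are distinct, that every node has at most $s$ parents, where $1\le s\le p$, and that $\|\mathcal E^*_u\|\ge\alpha$ for all $u$. We let $\beta\in(0,1]$. The choices of $\gamma$, $w$ and $\mathcal H$ use only the stated bounds.

### 4.1 Linear case

Let $g^u_i(\boldsymbol z)=\langle\boldsymbol b^u_i,\boldsymbol z\rangle$, where the coefficient of every parent is at least $\beta$ in absolute value. Let $\tau,R\ge1$ satisfy, for all $u,j,t$,
$$1+\sum_{i,l}\big(b^u_{i,(j,l)}\big)^2\le\tau,\qquad\mathbb E(x^j_t)^2\le R^2 .$$

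**Theorem 3.** *Suppose Assumption 1 holds and all noise variances are at least 1. There are a constant $C=C(\bar K,\alpha,\kappa,\tau,L)$, a margin $\gamma$, a block length $w\le C\beta^{-4}$ and a dictionary with $\log M\le Cs\log\frac{dRT}{n\beta\delta}$ for which the following holds. If each window contains at most $\beta^4n/C$ switches and*
$$n\ge\frac{Cs}{\beta^4}\log\frac{dRT}{n\beta\delta},$$
*then the conclusions of Theorems 1 and 2 hold with probability at least $1-3\delta$.*

No stability, mixing or condition number bound is assumed. The size of the process enters only through $\log R$, so polynomial growth, as with unit roots, is allowed.

### 4.2 Non-linear case

**Theorem 4.** *Let the noise be $\mathcal N(0,1)$. Let each $g^u_i$ be bounded by $B\ge1$ and $B$-Lipschitz in the supremum norm. Suppose that for each of its parents there are $\boldsymbol z,\boldsymbol z'\in[-B,B]^p$, differing only in that coordinate, with $|g^u_i(\boldsymbol z)-g^u_i(\boldsymbol z')|\ge\beta$.*

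*There are a constant $C=C(\bar K,\alpha,L,s,B,\beta)$, a margin $\gamma$, a block length $w\le C$ and a dictionary with $M\le Cd^{s+1}$ for which the following holds. If each window contains at most $n/C$ switches and*
$$n\ge C\log\frac{dT}{n\delta},$$
*then the conclusions of Theorems 1 and 2 hold with probability at least $1-3\delta$.*

Taking $n=T$, all graphs of this nonparametric model are recovered from $O(\log(d/\delta))$ observations.

### 4.3 Lower bounds

Consider linear models with $\mathcal N(0,1)$ noise and $K\le2$, whose graphs consist of vertex-disjoint instantaneous edges of weight $\beta\le1/2$. For these, Theorem 3 applies with $s=1$ and $\tau=R^2=2$. An estimator *succeeds* on a class if, in every model of the class, it returns the set of true graphs with probability at least $1-\delta$.

**Theorem 5.**

*(a) Let $d\ge2$. Success on the models whose regimes are unions of windows requires*
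$$n\ge\frac1{2\beta^4}\log\frac{\lfloor d/2\rfloor T}{4n\delta}.$$

*(b) Let $d\ge4$, let $2\zeta$ divide $T$, and let $\zeta\beta^4\le1/2$. Success on the models with two regimes of equal size and all segments of length at least $\zeta$ requires*
$$T\ge\frac1{2\zeta\beta^8}\log\frac1{4\delta}.$$

By (a), the sample size in Theorem 3 is optimal up to a constant when $s$ is bounded and $R/\beta$ is at most polynomial in $dT/(n\delta)$. For $n=T$, the models in (a) have a single regime. In this range, hiding the regimes therefore costs only a constant factor.

Part (b) shows that durations of order $\beta^{-4}$ are necessary for this conclusion. With $n=T$ and $\delta=\beta/d$, Theorem 3 needs $O(\beta^{-4}\log(1/\delta))$ observations. For shorter segments, every estimator needs more by a factor of order $1/(\zeta\beta^4)$.

## 5 CONCLUSION

Hidden regimes and their temporal causal graphs can be recovered from one short trajectory by exactly maximizing a score. The guarantee is uniform over candidates and does not rely on stationarity or Gaussian noise. For sparse linear models with boundedly many regimes, the sample size is essentially that of learning one DAG from independent data, provided the regimes last on the order of $\beta^{-4}$ steps on average.

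## References

- Balsells-Rodas, C., Matsui, T., Mediano, P., Wang, Y. and Li, Y. (2026). On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325.
- Bryant, P. and Williamson, J. (1978). Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika* 65.
- Chen, W., Drton, M. and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. *Biometrika* 106.
- Chen, Y. and Poor, H. V. (2022). Learning mixtures of linear dynamical systems. *ICML*.
- Das, A., Jain, A., Kong, W. and Sen, R. (2023). Efficient list-decodable regression using batches. *ICML*.
- Daskalakis, C., Kandiros, V. and Yao, R. (2025). Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.
- Dubins, L. and Savage, L. (1965). A Tchebycheff-like inequality for stochastic processes. *PNAS* 53.
- Gao, M., Ding, Y. and Aragam, B. (2020). A polynomial-time algorithm for learning nonparametric causal graphs. *NeurIPS*.
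- Gao, M., Tai, W. M. and Aragam, B. (2022). Optimal estimation of Gaussian DAG models. *AISTATS*.
- Ghoshal, A. and Honorio, J. (2018). Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*.
- Hulsman, R., Balsells-Rodas, C. and Magliacane, S. (2026). Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231.
- Kulik, A. and Scheutzow, M. (2015). A coupling approach to Doob's theorem. *Rend. Lincei Mat. Appl.* 26.
- Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.* 22.
- Mameche, S., Cornanguer, L., Ninad, U. and Vreeken, J. (2025). SpaceTime: causal discovery from non-stationary time series. arXiv:2501.10235.
- Park, G. (2020). Identifiability of additive noise models using conditional variances. *JMLR* 21.
- Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* 101.
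- Rahmani, A. and Frossard, P. (2025a). Causal temporal regime structure learning. *AISTATS*. arXiv:2311.01412.
- Rahmani, A. and Frossard, P. (2025b). Flow based approach for dynamic temporal causal models with non-Gaussian or heteroscedastic noises. arXiv:2506.17065.
- Rathod, A., Belsare, S., Nautiyal, S. K., Laad, D. and Kumaraguru, P. (2026). Sample complexity of causal identification with temporal heterogeneity. arXiv:2602.06899.
- Safikhani, A. and Shojaie, A. (2022). Joint structural break detection and parameter estimation in high-dimensional nonstationary VAR models. *JASA* 117.
- Simchowitz, M., Mania, H., Tu, S., Jordan, M. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. *COLT*.
- Wang, D., Yu, Y., Rinaldo, A. and Willett, R. (2019). Localizing changes in high-dimensional vector autoregressive processes. arXiv:1909.06359.
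- Wang, S. G. W. and Tyagi, H. (2026). Learning switched non-linear dynamical systems from a single trajectory. arXiv:2607.23502.
- Zan, L., Assaad, C. K., Devijver, E. and Gaussier, E. (2026). Beyond stationarity in time series: discovering causal structures and latent regimes via Markov blankets. arXiv:2609.05150.

## A DETAILED RELATED WORK

Equal-variance identifiability is due to Peters and Bühlmann (2014). Ordering nodes by residual variance, including under unequal variances or non-linear mechanisms, was developed by Ghoshal and Honorio (2018), Chen et al. (2019), Park (2020) and Gao et al. (2020). Our duels and the routine Greedy use this principle.

For independent Gaussian samples from one DAG, Gao et al. (2022) obtain a sample size of order $s\log(d/s)$. Daskalakis et al. (2025) remove the condition number, introduce the parameter $\tau$, and prove the bound $O(\max(\beta^{-4},\tau\beta^{-2})\,s\log(d/s))$. They also prove a lower bound of order $\beta^{-4}\log d$. Theorem 5(a) adds only the dependence on $\delta$ and $T/n$ to that bound.

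Safikhani and Shojaie (2022) and Wang et al. (2019) locate changes in high-dimensional autoregressions. They need stable segments of growing length and do not orient instantaneous edges. Rathod et al. (2026) and Wang and Tyagi (2026) give finite-sample results with observed regime labels. Zan et al. (2026) learn hidden regimes whose number is known. Pooling short unlabelled batches appears in Chen and Poor (2022) and Das et al. (2023).

Blockwise comparison of squared errors comes from the median-of-means tournaments of Lugosi and Mendelson (2020). Replacing mixing by a conditional small-ball bound follows Simchowitz et al. (2018). Our main additional observation is that a wrong temporal DAG loses one fixed duel on almost all blocks of a regime. This removes the need for a union bound over partitions or graphs, and it reduces the search to polynomially many partitions.

## B LIMITATIONS

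Our guarantees concern the score (2), and say nothing about CASTOR's EM iterations. The constants are large: the bound on $n$ in (3) scales as $\bar K^8/\alpha^2$. The exponent of the running time is of order $K^2s$, and we report no experiments. Tuning requires bounds on the model parameters.

We do not claim optimal dependence on $s$, $\tau$ or $\bar K$. Theorem 3 gives no useful bound for exponentially growing series. The population results cited in Section 1 also include models outside our assumptions, such as state-dependent noise scales and switching at every step.

## C REGIME AND CAUSAL GRAPH IDENTIFIABILITY: PROOFS

Let $\mathcal F_t$ be generated by $\boldsymbol z_0$ and the noise up to time $t$. The *past* of a block $I$ is $\mathcal F_{\min I-1}$.

### C.1 Proof of Theorem 1

The proof has three steps.

- We control the block errors of every regression that uses no descendant of its target.
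- We show that the true fit rarely loses, while a wrong fit loses one duel almost everywhere.
- We compare the scores.

Only the first step is probabilistic.

#### C.1.1 Block errors concentrate

**Lemma 1.** *Consider at most $\bar KM$ families of events indexed by blocks. Suppose the event of block $I$ is $\mathcal F_{\max I}$-measurable and has conditional probability at most $\rho/4$ given the past of $I$. Under (3), with probability at least $1-\delta$, in every family the blocks whose event occurs have density at most $\rho$.*

*Proof.* Fix a family and a window. Let $Y$ count the events that occur among its $N=n/w$ blocks. Successive conditioning gives $\mathbb Ee^Y\le e^{(e-1)\rho N/4}$, so $\mathbb P(Y>\rho N)\le e^{-\rho N/2}$. Take a union bound over the families and the $T/n$ windows. ∎

Call $h$ *$u$-admissible* if none of its instantaneous parents is a descendant of $i(h)$ in the instantaneous DAG of regime $u$. Put $v_I(i)=\frac1w\sum_{t\in I}\operatorname{Var}\epsilon^i_t$.

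**Lemma 2.** *With probability at least $1-\delta$, for every $u$ and every $u$-admissible $h\in\mathcal H$, the inequality*
$$\big|\mathrm{err}_I(h)-v_I(i(h))-Q^u_I(h)\big|<\tfrac12Q^u_I(h)+\tfrac{\gamma}{16}\tag{4}$$
*holds on all $u$-blocks outside a set of density at most $\rho$.*

*Proof.* Fix a $u$-block $I$ and condition on its past. Write $i=i(h)$ and $\Delta_t=g^u_i(\boldsymbol z_t)-h(\boldsymbol z_t)$. The expression inside the absolute value equals
$$\frac1w\sum_{t\in I}\big((\epsilon^i_t)^2-\operatorname{Var}\epsilon^i_t\big)+\frac2w\sum_{t\in I}\epsilon^i_t\Delta_t .$$
By Chebyshev's inequality, the first term has absolute value at least $\gamma/32$ with probability at most $1024\kappa/(w\gamma^2)$.

For the second term we use the inequality of Dubins and Savage (1965). For martingale differences $Y_t$ with conditional variances $V_t$, and $c_1,c_2>0$, it gives
$$\mathbb P\Big(\sum Y_t\ge c_1\sum V_t+c_2\Big)\le\frac1{1+c_1c_2}.$$
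By admissibility, $\Delta_t$ is determined by $\mathcal F_{t-1}$ and $(\epsilon^j_t)_{j\ne i}$. The $\sigma$-fields these generate increase with $t$, and $\epsilon^i_t$ is independent of the one at time $t$. Hence $Y_t=\pm\epsilon^i_t\Delta_t$ are martingale differences with $V_t\le\sqrt\kappa\,\Delta_t^2$. Taking $c_1=1/(4\sqrt\kappa)$ and $c_2=w\gamma/64$ yields
$$\mathbb P\Big(\Big|\sum_{t\in I}\epsilon^i_t\Delta_t\Big|\ge\frac14\sum_{t\in I}\Delta_t^2+\frac{w\gamma}{64}\Big)\le\frac{512\sqrt\kappa}{w\gamma}.$$
No integrability of $\Delta_t$ is needed: apply the bound to $\Delta_t\mathbf 1\{|\Delta_t|\le c\}$ and let $c\to\infty$.

Thus (4) fails with conditional probability at most $1536\kappa/(w\gamma^2)\le\rho/4$. Apply Lemma 1, with one family for each pair $(u,h)$ and the empty event on blocks that are not $u$-blocks. ∎

For the rest of Sections C.1 and C.2 we work on the intersection of $\mathcal A$ with the event of Lemma 2. It has probability at least $\mathbb P(\mathcal A)-\delta$.

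#### C.1.2 A wrong fit loses one duel almost everywhere

**Lemma 3.** *Let $\tilde h$ and $h$ be $u$-admissible. Suppose $\tilde h$ is $u$-near and $i(\tilde h)\preceq_u i(h)$. Then:*

*(a) $\|\mathcal E^*_u\cap\mathcal D(\tilde h,h)\|\le4\rho$.*

*(b) If $h$ is $u$-far, then $\|\mathcal E^*_u\setminus\mathcal D(h,\tilde h)\|\le5\rho$.*

*Proof.* Discard the blocks that contain a switch, the $u$-blocks where (4) fails for $\tilde h$ or for $h$, and those where $Q^u_I(\tilde h)>\gamma/12$. Together they have density at most $4\rho$. On every remaining $u$-block,
$$\mathrm{err}_I(\tilde h)<v_I(i(\tilde h))+\tfrac{3\gamma}{16},\qquad\mathrm{err}_I(h)>v_I(i(h))+\tfrac12Q^u_I(h)-\tfrac\gamma{16}.$$
Assumption 1 gives $v_I(i(\tilde h))\le v_I(i(h))$. Therefore
$$\mathrm{err}_I(h)-\mathrm{err}_I(\tilde h)>\tfrac12Q^u_I(h)-\tfrac\gamma4 .$$
The right side is at least $-\gamma/4$, which proves (a). If $h$ is $u$-far, it is at least $\gamma/4$ outside a further set of density at most $\rho$, which proves (b). ∎

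Call $P\subseteq[d]$ *$u$-closed* if it contains the instantaneous parents, in regime $u$, of all its members. Such a set contains no descendant of a node outside it. Hence every member of $\mathcal H(P)$ is $u$-admissible.

If $P\ne[d]$, let $j$ be the $\prec_u$-first node outside $P$. Its instantaneous parents lie in $P$, so $\tilde h^u_j\in\mathcal H(P)$. We call $\tilde h^u_j$ the *leader* of $P$. When $P$ is $u$-closed, Lemma 3 applies to the leader and any $h\in\mathcal H(P)$.

Say that a fit *explains* $u$ if none of its regressions is $u$-far. Let $\tilde f^u$ be the fit that lists the regressions $\tilde h^u_i$ in the order $\prec_u$.

**Lemma 4.**

*(a) The fit $\tilde f^u$ has graph $\mathcal G^{*,u}$, and $\mathcal L(\tilde f^u,\mathcal E^*_u)\le4\rho$.*

*(b) A fit that explains $u$ contains every edge of $\mathcal G^{*,u}$ and explains no other regime.*

*(c) A fit that does not explain $u$ has a duel $(h,h')$ with $\|\mathcal E^*_u\setminus\mathcal D(h,h')\|\le5\rho$.*

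*(d) If $\mathcal L(f,E)\le2\theta$ and $\|E\cap\mathcal E^*_u\|>3\theta$, then $f$ explains $u$.*

*Proof.* (a) Each set $P_{r-1}$ of $\tilde f^u$ is $u$-closed, and the next regression is its leader. Apply Lemma 3(a).

(b) The two claims follow from (S2) and (S3), respectively.

(c) Let $h_r$ be the first $u$-far regression of the fit. By (S2), each earlier regression includes all true parents of its target. Hence $P_{r-1}$ is $u$-closed. Apply Lemma 3(b) to $h_r$ and the leader of $P_{r-1}$.

(d) Otherwise the duel from (c) gives $\mathcal L(f,E)\ge\|E\cap\mathcal E^*_u\|-5\rho>2\theta$, since $5\rho\le\theta$. ∎

#### C.1.3 Comparing the scores

Let $\Pi^*=\sum_u(1+|\mathcal G^{*,u}|)$, and define $\hat\Pi$ in the same way for a candidate.

**Lemma 5.** *If a candidate has $\mathcal L(\hat{\mathcal G}^k,\hat{\mathcal E}_k)\le2\theta$ for all $k$, then $\hat K\ge K$ and $\hat\Pi\ge\Pi^*$. If also $\hat\Pi=\Pi^*$, the candidate is $\alpha$-correct.*

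*Proof.* Choose fits $f^k$ that attain these losses. By subadditivity, each regime $u$ has a class $k(u)$ with
$$\|\hat{\mathcal E}_{k(u)}\cap\mathcal E^*_u\|\ge\alpha/\bar K>3\theta .$$
By Lemma 4(d), $f^{k(u)}$ explains $u$. By Lemma 4(b), the map $u\mapsto k(u)$ is injective and $\hat{\mathcal G}^{k(u)}\supseteq\mathcal G^{*,u}$. This gives both inequalities.

If $\hat\Pi=\Pi^*$, there is no extra class and no extra edge. Relabel so that $k(u)=u$. For $v\ne u$, the fit $f^u$ does not explain $v$, so Lemma 4(d) gives $\|\hat{\mathcal E}_u\cap\mathcal E^*_v\|\le3\theta$. The mislabelled times thus have density at most $3\theta K(K-1)\le\alpha$. ∎

Lemma 4(a) and the choice of $\lambda$ give $\mathcal S(\mathcal G^*,\mathcal E^*)=-\lambda\Pi^*\ge-\theta$. Take any candidate whose score is at least this value. By (2), all its losses are at most $2\theta$, and $\hat\Pi\le\Pi^*$. By Lemma 5, $\hat\Pi=\Pi^*$ and the candidate is $\alpha$-correct. Its score is then at most $-\lambda\Pi^*$, so the truth is a maximizer. This proves Theorem 1. ∎

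### C.2 Proof of Theorem 2

**One enumerated partition is nearly right.** Fix $u<v$. By Lemma 4(a) and (d), $\tilde f^u$ explains $u$. By (b), it does not explain $v$. By (c) and (a), it has a duel whose defeat set $\mathcal D_{uv}$ satisfies
$$\|\mathcal E^*_v\setminus\mathcal D_{uv}\|\le5\rho,\qquad\|\mathcal E^*_u\cap\mathcal D_{uv}\|\le4\rho .$$
Stage $k=K$ enumerates the partition $(E_u)$ built from these duels. Its set $X$ of mislabelled times lies in the union of the displayed sets. Hence
$$\|X\|+4\rho\le\tfrac92K(K-1)\rho+4\rho\le\theta .$$
Moreover, $E_u\subseteq\mathcal E^*_u\cup X$ and $\|E_u\cap\mathcal E^*_u\|\ge\alpha-\theta\ge3\theta$. For $\tilde h,h$ as in Lemma 3, it follows that
$$\|E_u\cap\mathcal D(\tilde h,h)\|\le\theta,\qquad\text{and}\qquad\|E_u\cap\mathcal D(h,\tilde h)\|\ge2\theta\ \text{ if $h$ is $u$-far}.\tag{5}$$

**Greedy finds $\mathcal G^{*,u}$ on $E_u$.** Assume inductively that $P$ is $u$-closed. Consider a node $i\notin P$ whose true instantaneous parents lie in $P$. By (5), $\tilde h^u_i$ survives $\mathcal H_i(P)$. By (5) and (S2), no member of $\mathcal H_i(P)$ that omits a true parent does so. The shortlist for $i$ therefore contains $\tilde h^u_i$, and all its members have parent set exactly $\mathrm{Pa}^u_i$.

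In particular, the leader of $P$ is shortlisted. It survives $\mathcal H(P)$ by (5), so the routine does not fail.

The selected regression $h$ survives the leader, so it is not $u$-far. By (S2), it includes all true parents of its target, and the instantaneous ones must lie in $P$. Since $h$ is shortlisted, it has exactly the true parents. The enlarged set $P$ is again $u$-closed, which completes the induction.

**The output is optimal.** In any successful run, all losses are at most $\theta$. By Lemma 5, no run succeeds for $k<K$, and every successful run has $\hat\Pi\ge\Pi^*$. The run above attains $\Pi^*$. The algorithm thus stops at $k=K$ with score $-\lambda\Pi^*$, which is the maximum.

**Running time.** At most $KM^{K(K-1)}$ partitions are examined. For each, computing the labels and all values $\|E_k\cap\mathcal D(h,h')\|$ takes $O(K^2M^2T)$ operations. The calls to Greedy then take $O(KdM^2)$ operations, since $M\ge d$ by (S1). ∎

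### C.3 Proof of Corollary 1

Within a regime, $(\boldsymbol z_t)$ is a Markov chain whose $(L+1)$-step transition laws have everywhere positive densities. In particular, $\mu_u$ has a positive density $m_u$. We use Doob's theorem (see Kulik and Scheutzow, 2015): if a chain has an invariant probability law and its $m$-step transition laws are mutually equivalent for some $m$, then it converges to that law in total variation from every starting point.

**Choice of margin.** Suppose $h$ has target $i$ and omits a parent in regime $u$. Draw $\boldsymbol z\sim\mu_u$, and form $\boldsymbol z'$ by resampling that coordinate conditionally on the others. Since $h(\boldsymbol z)=h(\boldsymbol z')$,
$$\mathbb E_{\mu_u}(g^u_i-h)^2\ge\tfrac14\mathbb E\big(g^u_i(\boldsymbol z)-g^u_i(\boldsymbol z')\big)^2>0,$$
where positivity follows from minimality.

For $u\ne v$, distinctness of the graphs and minimality give a node $i$ with $g^u_i\ne g^v_i$ on a set of positive measure. For every $h$,
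$$\mathbb E_{\mu_u}(g^u_i-h)^2+\mathbb E_{\mu_v}(g^v_i-h)^2\ge\tfrac12\int\min(m_u,m_v)\,(g^u_i-g^v_i)^2>0 .$$
These finitely many lower bounds do not depend on $h$. Choose $\gamma\le1$ smaller than half of each.

**The signal event holds.** By Doob's theorem, the stationary chain of each regime is mixing. By the ergodic theorem, under this chain $Q^u_I(h)$ tends to $\mathbb E_{\mu_u}(g^u_{i(h)}-h)^2\in[0,\infty]$ as $w\to\infty$. The dictionary is finite. So for all large $w$, the event $Q^u_I(h)<\gamma$ has stationary probability below $\rho/2$ whenever this limit exceeds $\gamma$. The same holds for the event $Q^u_I(h)>\gamma/12$ whenever the limit is below $\gamma/12$. Fix such a $w$ satisfying the first part of (3).

By induction over the segments, the law of the state entering each segment converges in total variation as $T\to\infty$. Indeed, if this holds for one segment, Doob's theorem shows that after its first $\lceil\sqrt T\rceil$ steps the segment is within $o(1)$ of a stationary one in total variation. This gives the claim for the next segment.

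The $w$-step shift of a mixing process is ergodic. Hence the frequency of each event above among the $u$-blocks converges in probability to its stationary probability. It follows that $\mathbb P(\mathcal A)\to1$. Assumption 2 and (3) hold for large $T$ with $\delta=1/T$, so Theorems 1 and 2 apply. ∎

### C.4 Proof of Theorem 3

The next lemma is also used for Theorem 4. Given $a,q\in(0,1]$, call a pair $(u,h)$ *excited* if
$$\mathbb P\big(|g^u_{i(h)}(\boldsymbol z_t)-h(\boldsymbol z_t)|\ge a\ \big|\ \mathcal F_{t-L-1}\big)\ge q$$
almost surely whenever $t-L,\dots,t$ lie in one $u$-block.

**Lemma 6.** *Let $\gamma=a^2q/(4(L+1))$ and assume (3). With probability at least $1-\delta$, $h$ is $u$-far for every excited pair $(u,h)$.*

*Proof.* Split a $u$-block into $m=\lfloor w/(L+1)\rfloor$ consecutive groups of $L+1$ times, ignoring the remainder. Since $w\ge1/\gamma\ge L+1$, we have $m\ge w/(2(L+1))$.

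Count the groups whose last time satisfies $|g^u_{i(h)}(\boldsymbol z_t)-h(\boldsymbol z_t)|\ge a$. Given the past of the block, this count stochastically dominates a $\mathrm{Bin}(m,q)$ variable. By Chebyshev's inequality, it is below $mq/2$ with probability at most
$$\frac4{mq}\le\frac2{\gamma w}\le\frac\rho4 .$$
Otherwise $Q^u_I(h)\ge a^2mq/(2w)\ge\gamma$. Apply Lemma 1. ∎

**Excitation.** Let $t-L,\dots,t$ lie in a $u$-block. Stacking (1) over these times gives
$$\Lambda\boldsymbol z_t=\boldsymbol e_t+\boldsymbol m_t,\qquad\boldsymbol e_t=(\boldsymbol\epsilon_t,\dots,\boldsymbol\epsilon_{t-L}),$$
where $\boldsymbol m_t$ is $\mathcal F_{t-L-1}$-measurable. In temporal and causal order, $\Lambda$ is triangular with unit diagonal. The off-diagonal entries of a column are, up to sign, weights of distinct edges leaving one variable. Hence every column has squared norm at most $\tau$.

Let $\boldsymbol v$ be a vector with $\|\boldsymbol v\|_\infty\ge\beta/2$, and write $\boldsymbol v=\Lambda^\top\boldsymbol y$. Cauchy–Schwarz gives $\|\boldsymbol y\|_2^2\ge\beta^2/(4\tau)$.

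Condition on $\mathcal F_{t-L-1}$. Then $Z=\langle\boldsymbol v,\boldsymbol z_t\rangle=c+\xi$, where $c$ is constant and $\xi=\langle\boldsymbol y,\boldsymbol e_t\rangle$. The variable $\xi$ is centered with variance $\sigma^2\ge\|\boldsymbol y\|_2^2$. The noise variances are at least 1 and $\kappa\ge3$, so expanding the fourth power gives $\mathbb E\xi^4\le\kappa\sigma^4$. Therefore
$$\mathbb EZ^4\le8(c^4+\kappa\sigma^4)\le8\kappa(\mathbb EZ^2)^2 .$$
The Paley–Zygmund inequality yields $\mathbb P(Z^2\ge\frac12\mathbb EZ^2)\ge1/(32\kappa)$.

Set $a^2=\beta^2/(8\tau)$ and $q=1/(32\kappa)$. We have shown that $(u,h)$ is excited whenever $h$ is linear and its coefficients differ from $\boldsymbol b^u_{i(h)}$ by at least $\beta/2$ in some coordinate.

**Parameters.** Take
$$\gamma=\frac{\beta^2}{1024\,\kappa\tau(L+1)},\qquad w=\Big\lceil\frac{10^4\kappa}{\rho\gamma^2}\Big\rceil,\qquad\eta^2=\frac{\gamma\rho\delta n}{12s^2R^2\bar KdT}.$$
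Let $\mathcal H$ contain all linear regressions with at most $s$ parents and coefficients in $\eta\mathbb Z\cap[-\sqrt\tau,\sqrt\tau]$. Then
$$M\le d\,(p+1)^s\,(2\sqrt\tau/\eta+1)^s,$$
which gives the stated bound on $\log M$. For $C$ large enough, the hypotheses of the theorem imply Assumption 2 and (3).

**Conditions (S2) and (S3).** A regression that omits a true parent has a coefficient error of at least $\beta$. Two distinct graphs give a node $i$ with $\|\boldsymbol b^u_i-\boldsymbol b^v_i\|_\infty\ge\beta$, and any coefficient vector is at distance at least $\beta/2$ from one of these two. Lemma 6 thus gives (S2) and (S3) with probability at least $1-\delta$.

**Condition (S1).** Define $\tilde h^u_i$ by rounding $\boldsymbol b^u_i$ towards zero on the grid, keeping the parent set $\mathrm{Pa}^u_i$. Minkowski's inequality gives $\mathbb EQ^u_I(\tilde h^u_i)\le s^2\eta^2R^2$.

Apply Markov's inequality first to each block and then to the number of blocks. In a given window, the $u$-blocks with $Q^u_I(\tilde h^u_i)>\gamma/12$ occupy a fraction above $\rho$ with probability at most $12s^2\eta^2R^2/(\gamma\rho)$. A union bound over $u$, $i$ and the windows shows that (S1) fails with probability at most $\delta$.

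Hence $\mathbb P(\mathcal A)\ge1-2\delta$, and Theorems 1 and 2 apply. ∎

### C.5 Proof of Theorem 4

Let $\varphi$ be the standard normal density. Given $\mathcal F_{t-L-1}$, reveal the coordinates of $\boldsymbol z_t$ in temporal and causal order. Each is conditionally normal, with unit variance and mean in $[-B,B]$. Thus, for any set $J$ of coordinates, their joint conditional density is at least $\varphi(2B+1)^{|J|}$ on $[-B-1,B+1]^J$.

Set
$$r=\frac{\beta}{8B},\qquad a=\frac\beta8,\qquad q=\tfrac12\big(2r\varphi(2B+1)\big)^{3s},$$
and choose $\gamma$ as in Lemma 6. Suppose $g^u_i-h$ depends only on a set $J$ of at most $3s$ coordinates. If $|g^u_i-h|\ge a$ on at least half of a cube in $\mathbb R^J$ of radius $r$ centered in $[-B,B]^J$, then $(u,h)$ is excited. All regressions below have at most $s$ parents.

**Condition (S2).** Let $h$ have target $i$ and omit a parent in regime $u$. Let $\boldsymbol z,\boldsymbol z'$ be the points given for that parent. For $\|\boldsymbol y\|_\infty\le r$,
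$$|g^u_i(\boldsymbol z+\boldsymbol y)-g^u_i(\boldsymbol z'+\boldsymbol y)|\ge\tfrac{3\beta}4,\qquad h(\boldsymbol z+\boldsymbol y)=h(\boldsymbol z'+\boldsymbol y).$$
So $|g^u_i-h|\ge a$ at one of these two points. This inequality therefore holds on at least half of one of the two cubes, and $(u,h)$ is excited.

**Condition (S3).** Let $u\ne v$. After possibly exchanging them, some node $i$ has a parent in regime $u$ that it lacks in regime $v$. At one of the two points given for that parent, $|g^u_i-g^v_i|\ge\beta/2$. On the cube of radius $r$ around this point, the difference is at least $\beta/4$. Any $h$ with target $i$ is therefore at distance at least $a$ from $g^u_i$ on half of the cube, or from $g^v_i$ on half of it. So $(u,h)$ or $(v,h)$ is excited.

**Condition (S1).** Fix $A>B$ and $\eta>0$. For each parent set $J$ with $|J|\le s$, divide $[-A,A]^J$ into equal cubes of side at most $\eta$. Let $\mathcal H$ contain all regressions that vanish outside $[-A,A]^J$ and take a constant value in $\eta\mathbb Z\cap[-B,B]$ on each small cube.

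Some such $\tilde h^u_i$, with parent set $\mathrm{Pa}^u_i$, approximates $g^u_i$ within $(B+1)\eta$ inside the large cube and within $B$ outside. After the first $L$ times of a block, every coordinate of $\boldsymbol z_t$ is generated inside the block, and its absolute value is at most $B$ plus that of its noise. Hence
$$\mathbb E\big[Q^u_I(\tilde h^u_i)\mid\text{past of }I\big]\le(B+1)^2\eta^2+B^2\Big(s\,\mathbb P\big(|\mathcal N(0,1)|>A-B\big)+\frac Lw\Big).$$
Choose $\eta$ small and $A,w$ large, so that the right side is at most $\rho\gamma/48$ and the first part of (3) holds with $\kappa=3$. These choices depend only on $\bar K,\alpha,L,s,B,\beta$. Then $Q^u_I(\tilde h^u_i)>\gamma/12$ has conditional probability at most $\rho/4$.

For $C$ large enough, $M\le Cd^{s+1}$, and the hypotheses imply Assumption 2 and (3). Lemma 1 gives (S1), and Lemma 6 gives (S2) and (S3). Thus $\mathbb P(\mathcal A)\ge1-2\delta$, and Theorems 1 and 2 apply. ∎

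### C.6 Proof of Theorem 5

Take $\boldsymbol z_0=0$ in all models. A pair of nodes joined by an edge of weight $\beta$ has covariance
$$\Sigma_\to=\begin{pmatrix}1&\beta\\\beta&1+\beta^2\end{pmatrix}\qquad\text{or}\qquad\Sigma_\leftarrow=\begin{pmatrix}1+\beta^2&\beta\\\beta&1\end{pmatrix},$$
according to the direction of the edge. Both determinants equal 1, and $\operatorname{tr}(\Sigma_\to^{-1}\Sigma_\leftarrow)=2+\beta^4$. The Kullback–Leibler divergence between the two laws is therefore $\beta^4/2$ in either direction.

The eigenvalues of $\Sigma_\to^{-1}\Sigma_\leftarrow$ are $\nu$ and $1/\nu$, with $\nu+1/\nu=2+\beta^4$. Both are below 2. The second moment of the likelihood ratio under $\mathcal N(0,\Sigma_\to)$ is thus
$$\big((2-\nu)(2-1/\nu)\big)^{-1/2}=(1-2\beta^4)^{-1/2}\le e^{2\beta^4}.$$

**Part (a).** Form $\lfloor d/2\rfloor$ pairs. Under the null model, all edges point forward at all times. Each of the $H=\lfloor d/2\rfloor T/n$ alternatives reverses one edge throughout one window.

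Under the null, the $H$ likelihood ratios are independent, with mean 1 and second moment at most $e^{2n\beta^4}$. Their average has variance at most $e^{2n\beta^4}/H$.

Consider the event that the estimator does not return the null's set of graphs. It has probability at most $\delta$ under the null and at least $1-\delta$ under each alternative. By Cauchy–Schwarz,
$$\tfrac14\le(1-2\delta)^2\le\delta\,e^{2n\beta^4}/H,$$
which is the claim.

**Part (b).** Use two pairs, and leave all other nodes isolated. Under the first hypothesis, the two regimes orient the pairs as $(\to,\to)$ and $(\leftarrow,\leftarrow)$. Under the second, they orient them as $(\to,\leftarrow)$ and $(\leftarrow,\to)$. The two sets of graphs differ.

Cut time into intervals of length $2\zeta$. Independently in each interval, assign the two halves to the two regimes in a uniformly random order. Every resulting model belongs to the stated class.

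Let $p_+$ be the density of one pair over an interval in which it is oriented $\to$ and then $\leftarrow$. Let $p_-$ be the density for the opposite order. Write $p_\pm=\bar p\,(1\pm\psi)$, where $\bar p=(p_++p_-)/2$ and $|\psi|\le1$. Two applications of Jensen's inequality give
$$1-\mathbb E_{\bar p}\psi^2\ge\Big(\int\sqrt{p_+p_-}\Big)^2\ge e^{-\mathrm{KL}(p_+\|p_-)}=e^{-\zeta\beta^4}.$$
Hence $\mathbb E_{\bar p}\psi^2\le\zeta\beta^4$.

On one interval, the two hypotheses give the two pairs the joint densities $\bar p(y)\bar p(y')\,(1\pm\psi(y)\psi(y'))$. Their Hellinger affinity is
$$\mathbb E_{\bar p\otimes\bar p}\sqrt{1-\psi(y)^2\psi(y')^2}\ \ge\ 1-(\mathbb E_{\bar p}\psi^2)^2\ \ge\ 1-\zeta^2\beta^8\ \ge\ e^{-2\zeta^2\beta^8}.$$
Over the $T/(2\zeta)$ independent intervals, the affinity is at least $e^{-T\zeta\beta^8}$.

A successful estimator gives a test between the hypotheses with both error probabilities at most $\delta$. Applying Cauchy–Schwarz on its two decision regions bounds the affinity by $2\sqrt\delta$. Therefore $T\zeta\beta^8\ge\frac12\log\frac1{4\delta}$. ∎
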